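\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\,\vert\,}
\newcommand{\s}{\,;\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\mse}{\mathrm{mse}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{What Simulation-Based Empirical Bayes Can Learn\\ with a Gaussian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based empirical Bayes (SBEB) learns a prior by repeatedly averaging
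an inference network over the data. Its theory assumes exact posteriors, while
its experiments use diagonal Gaussians. We analyze SBEB with unlimited data and
a Gaussian network that reports exact posterior moments, for likelihoods that
are bounded and continuous in the parameter. For natural exponential families,
under second-moment conditions, SBEB can converge to a population prior only if
that prior lies in an explicit parametric family. For general simulators whose
likelihood ratios have an envelope with all moments, the nondegenerate priors
it can recover form a countable union of finite-dimensional sets. A diagonal
network has two further costs, even for Gaussian priors. For normal means, the
worst-case error of a nondegenerate Gaussian fixed point is of the order of the
square root of the oracle error. For linear Gaussian simulators with small
noise, the reported variances fall to the noise level on average over rounds,
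even for confounded parameters. Finally, we replace Gaussian sampling by
matching. When the initial prior covers the population prior, this algorithm has
a finite-sample guarantee however poorly the network is trained, and it is
consistent for identifiable simulators on compact parameter sets.
\end{abstract}

\section{Introduction}

Our subject is empirical Bayes with a simulator and an inference network that
is too simple to represent the posterior. Consider the predator-prey study of
\citet{Shen:2026}. Each of 500 units has four unknown rates and produces a noisy
trajectory. A network trained under a poorly chosen prior estimates the rates
with mean squared error $0.569$. Their method, \emph{simulation-based empirical
Bayes} (SBEB), learns the prior from the units and lowers the error to $0.371$.
A network trained under the true prior reaches $0.006$. All three networks
output a diagonal Gaussian. Can more units, more simulations, a larger network,
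or more rounds close a gap of this kind?

Two facts pull in opposite directions. First, a Gaussian network is harmless
when the prior is fixed. Ideal training makes it report the exact posterior
means and variances, whatever the shape of the posterior. Second, SBEB also
\emph{samples} from the network, and the samples become the next prior. An error
of shape in one round is therefore an error of the prior in the next. One may
hope that these errors cancel in the average over units. The existing theory
does not say, because it takes the network to be exact or its error to be small.

We study this feedback with the other sources of error removed. The data and
the simulations are unlimited, and the network's mean and variance are
unrestricted functions of the observation. Throughout, the likelihood is bounded
and continuous in the parameter.

Our main result is that the errors cannot cancel when the simulator is a natural
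exponential family. Under second-moment conditions, SBEB converges to a prior
that fits the population only if the posteriors under that prior are exactly
Gaussian (Theorem~\ref{thm:rigid} and Corollary~\ref{cor:dutch}). With $d$
parameters and a diagonal network, this leaves a family of at most $2d$
dimensions. For normal means with finite second moment, every non-Gaussian
population has an error floor (Corollary~\ref{cor:floor}). Outside exponential
families, the nondegenerate priors that SBEB can recover are still a countable
union of finite-dimensional sets, provided that the likelihood ratios have an
envelope with all moments (Theorem~\ref{thm:finite}).

We then measure the cost of a diagonal network for Gaussian populations. For
normal means, every nondegenerate Gaussian fixed point has error at most a
constant times the square root of the oracle error, and this order is attained
(Theorem~\ref{thm:sqrt}). For linear Gaussian simulators with small noise and a
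Gaussian initial prior, SBEB becomes certain about parameters that the data
confound. Its credible intervals lose almost all their coverage, on average
over rounds, even if it starts from the true prior (Theorem~\ref{thm:collapse}).

Finally, we give a repair that keeps the Gaussian network but never samples from
it. The network is used to match real units to simulated ones. If the initial
prior covers the population prior, the resulting algorithm has a finite-sample
guarantee, and it is consistent for identifiable simulators on compact parameter
sets (Theorem~\ref{thm:match}). Appendix~\ref{app:proofs} contains all proofs.

\section{Simulation-based empirical Bayes with a Gaussian network}

We first recall the SBEB update and then specialize it to Gaussian networks.

\subsection{The population update}

A unit has a parameter $z\in\R^d$ and an observation $x\in\R^r$. The simulator
has density $k(x\g z)$ with respect to a $\sigma$-finite measure $\dd x$. We
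assume throughout that $z\mapsto k(x\g z)$ is bounded and continuous for each
$x$. A prior $g$ has marginal $f_g(x)=\int k(x\g z)\,g(\dd z)$ and posterior
$g(\cdot\g x)$, with mean $m_g(x)$ and covariance $V_g(x)$. The observations
have distribution $f^\star$. We call $g$ a \emph{population prior} if
$f_g=f^\star$.

In round $t$, SBEB trains a network $q_t(z\s x)$ by maximum likelihood on pairs
simulated from the current prior $g_t$. It then sets
\begin{equation}\label{eq:update}
g_{t+1}=\int q_t(\cdot\s x)\,f^\star(\dd x).
\end{equation}
If $q_t$ is the exact posterior, we call \eqref{eq:update} the \emph{exact
update}. It is the nonparametric EM algorithm \citep{Laird:1978}. Write
$f_t=f_{g_t}$. Under the exact update, $\kl{f^\star}{f_t}$ is nonincreasing, and
every population prior $g^\star$ with $\kl{g^\star}{g_0}<\infty$ satisfies
\begin{equation}\label{eq:descent}
\kl{g^\star}{g_t}-\kl{g^\star}{g_{t+1}}\ \ge\ \kl{f^\star}{f_t}
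\end{equation}
\citep{CsiszarTusnady:1984,Shen:2026}. So the exact update fits every population
that has such a prior.

\subsection{Gaussian networks and self-reproducing priors}

Maximum likelihood in a Gaussian family matches moments. With unlimited capacity
and simulations, the network trained under $g$ is therefore
\[
q_g(\cdot\s x)=\cN\big(m_g(x),V_g(x)\big)
\qquad\text{or}\qquad
q_g(\cdot\s x)=\cN\big(m_g(x),\diag V_g(x)\big).
\]
We call these the \emph{full} and the \emph{diagonal} network, and we allow
singular covariances. \emph{Gaussian SBEB} is the iteration
\[
g_{t+1}=\Phi(g_t),\qquad \Phi(g)=\int q_g(\cdot\s x)\,f^\star(\dd x).
\]
We consider only runs along which these posterior moments exist. Results hold
for both networks unless we say otherwise.

\begin{definition}
A prior $g$ with finite second moment is \emph{self-reproducing} if
$g=\int q_g(\cdot\s x)f_g(x)\,\dd x$.
\end{definition}

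A population prior that is not self-reproducing is lost after one round, even if
SBEB starts there. Nor can SBEB converge to it from anywhere else.

\begin{proposition}[Limits]\label{prop:limit}
If Gaussian SBEB converges in quadratic Wasserstein distance to a population
prior $g$, then $g$ is self-reproducing.
\end{proposition}

\section{Recovery of the population prior}

We describe the self-reproducing priors in two stages. First we find them
exactly for exponential families. Next we show finite-dimensionality for a class
of simulators with no algebraic structure. We then translate the failure of
recovery into estimation error.

\subsection{Exponential-family simulators}

Suppose that
\begin{equation}\label{eq:expfam}
k(x\g z)=h(x)\exp\{z^\top s(x)-\psi(z)\},\qquad z\in\R^d .
\end{equation}
The algorithm need not know $h$, $s$, or $\psi$. The first result uses only two
properties of the network.

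\begin{definition}
Draw $z\sim g$, then $x\sim k(\cdot\g z)$, and then $\tilde z\sim q(\cdot\s x)$.
The network $q$ is \emph{mean-correct} if $\E[\tilde z\g x]=m_g(x)$. It is
\emph{conservative} if it has a positive density with respect to a fixed
$\sigma$-finite measure and
\[
\E[\log q(z\s x)-b(x)]\ \ge\ \E[\log q(\tilde z\s x)-b(x)]
\]
for some function $b$ that makes both sides absolutely integrable.
\end{definition}

A conservative network finds the true parameter at least as plausible as its own
samples. Gaussian networks are conservative, with equality. Subject to
integrability, so are the product of the exact posterior marginals and every
moment-matched exponential family.

\begin{theorem}[No cancellation]\label{thm:rigid}
Let the simulator have the form \eqref{eq:expfam}, and let $z$ and $s(x)$ have
finite second moments under $g$. Let $q$ be mean-correct and conservative. Then
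\[
\int q(\cdot\s x)f_g(x)\,\dd x=g
\quad\Longleftrightarrow\quad
q(\cdot\s x)=g(\cdot\g x)\ \text{ for $f_g$-almost every $x$}.
\]
\end{theorem}

The left side constrains one average of the network. The right side says that
the network makes no error on any unit.

\begin{corollary}[Recoverable priors]\label{cor:dutch}
Let the simulator have the form \eqref{eq:expfam}, and let $z$ and $s(x)$ have
finite second moments under $g$. Then $g$ is self-reproducing if and only if
\begin{equation}\label{eq:dutch}
g(\dd z)\propto e^{\psi(z)}\,\cN(\mu,V)(\dd z)
\end{equation}
for some $\mu$ and $V\succeq0$, with $V$ diagonal for the diagonal network. In
that case
\[
f_g(x)\propto h(x)\exp\{\mu^\top s(x)+\tfrac12 s(x)^\top Vs(x)\}.
\]
\end{corollary}

Thus the priors that SBEB can recover have no more parameters than the network
outputs for a single unit. Here are three cases.
\begin{itemize}
\item \emph{Normal means.} The prior must be Gaussian. For the diagonal network
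its coordinates must also be independent.
\item \emph{Multinomial logit with fixed menus.} The log probability of a
person's choices must be quadratic in the summed features of the chosen
alternatives.
\item \emph{Poisson counts with log rate $z$.} Here $e^{\psi(z)}=\exp(e^z)$,
which no nondegenerate Gaussian integrates. The prior must be a point mass.
\end{itemize}

\subsection{General simulators}

For other simulators we have no formula like \eqref{eq:dutch}, but a dimension
bound survives. Suppose that there are functions $h>0$ and $\kappa\ge1$ with
\begin{equation}\label{eq:envelope}
h(x)\le k(x\g z)\le\kappa(x)h(x)\ \text{ for all $z$},
\qquad
\int\kappa(x)^p h(x)\,\dd x<\infty\ \text{ for all $p$}.
\end{equation}
This holds when $x=F(z)+\epsilon$, with nondegenerate Gaussian noise and any
bounded continuous function $F$. It also holds for Poisson counts whose rates
stay in a compact subset of $(0,\infty)$.

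Let $\mathcal G_L$ be the set of self-reproducing priors with $\E\|z\|^2\le L$
and covariance at least $I/L$. As $L$ ranges over the positive integers, these
sets exhaust the self-reproducing priors with nonsingular covariance.

\begin{theorem}[Finite dimension]\label{thm:finite}
Assume \eqref{eq:envelope}. For every $L$ there are a constant $C$ and finitely
many boxes $B_1,\dots,B_N\subset\R^d$ such that
\[
\mathrm{TV}(g,g')\le C\max_{i\le N}|g(B_i)-g'(B_i)|
\qquad\text{for all } g,g'\in\mathcal G_L .
\]
Hence $\mathcal G_L$, in total variation, is bi-Lipschitz equivalent to a subset
of $\R^N$.
\end{theorem}

\subsection{The cost in mean squared error}

Consider normal means, $x=z+\epsilon$ with $\epsilon\sim\cN(0,I)$ and
$z\sim g^\star$. The network trained under $g$ has error
\[
\mse(g)=\tfrac1d\,\E\|m_g(x)-z\|^2 .
\]
The same network trained under the true prior has the oracle error
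$\mse^\star=\mse(g^\star)$. The next result does not assume that the iteration
converges.

\begin{corollary}[Error floor]\label{cor:floor}
Let $g^\star$ have finite second moment. Suppose that it is not Gaussian or, for
the diagonal network, not a product of Gaussians. Then there is $c>0$ such that,
for every initial prior and every $t\ge0$,
\[
\max\{\mse(g_t),\,\mse(g_{t+1})\}\ \ge\ \mse^\star+c .
\]
\end{corollary}

For Gaussian populations we can find the worst-case size of the gap.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Consider normal means with the diagonal network.
\begin{enumerate}
\item[(a)] If $g^\star$ is Gaussian, then every Gaussian fixed point $g$ of
$\Phi$ with nonsingular covariance has $\mse(g)\le\min\{1,11\sqrt{\mse^\star}\}$.
\item[(b)] For every $d\ge16$ there is a Gaussian $g^\star$ with
$\mse^\star<1/d$ such that SBEB, started from the product of the marginals of
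$g^\star$, has
\[
\mse(g_t)\ \ge\ \frac1{32\sqrt d}\ \ge\ \frac{\sqrt{\mse^\star}}{32}
\qquad\text{for all } t .
\]
The same bound holds at a Gaussian fixed point with nonsingular covariance.
\end{enumerate}
\end{theorem}

So these fixed points are never worse than the raw observations, but their error
can exceed that of the oracle by a factor of order $\sqrt d$.

\section{Unidentified parameters}

A simulator often depends on several parameters only through a combination of
them, such as a sum of log rates. The exact update leaves the conditional prior
given that combination unchanged, so it keeps the uncertainty that the data
cannot resolve \citep{Siahkoohi:2026}. A diagonal network behaves differently.

The first result shows the mechanism. It holds for any data distribution,
including the empirical distribution of a finite dataset.

\begin{proposition}[Confounded parameters]\label{prop:sum}
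Suppose that the simulator depends on $z_1,\dots,z_p$ only through their sum
$u$, and arbitrarily on the other coordinates. Let $g_0$ have a positive density
that is exchangeable in $z_1,\dots,z_p$ after centering. For the diagonal
network, let $D_t(x)$ be the variance reported for each of these parameters in
round $t$, and let $U_t(x)$ be the posterior variance of $u$ under $g_t$. Then,
for $t\ge1$,
\[
\|D_t\|_\infty\le\Big(1-\frac1p\Big)^t\|D_0\|_\infty
+\frac1p\max_{1\le i\le t}\|U_i\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the essential supremum under the data distribution.
\end{proposition}

For example, let $x=z_1+z_2+\epsilon$ with $|\epsilon|\le\sigma$. The reported
variance of $z_1$ is then at most $2^{-t}\|D_0\|_\infty+\sigma^2/2$, although
the data say nothing about $z_1-z_2$.

For linear Gaussian simulators no symmetry is needed, and the confounding can
have any linear form. Let $x=Az+\sigma\epsilon$ with $\epsilon\sim\cN(0,I)$,
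where $A\in\R^{r\times d}$ has rank $r$ and no zero column. If the population
prior and the initial prior are Gaussian, then so is every iterate, and the
reported covariance $D_t$ does not depend on $x$.

\begin{theorem}[False certainty]\label{thm:collapse}
Let $g^\star$ and $g_0$ be Gaussian, with nonsingular covariances $\Sigma^\star$
and $\Sigma_0$, and use the diagonal network. There are $C$ and $\sigma_0>0$,
depending only on $(A,\Sigma^\star,\Sigma_0)$, such that for
$0<\sigma\le\sigma_0$ and every window $W$ of $T$ consecutive rounds,
\[
\frac1T\sum_{t\in W}\tr D_t\ \le\ C\Big(\sigma^2+\frac1T\Big).
\]
If $z_j$ is not a function of $Az$, then the coverage of its reported 95\%
interval, averaged over $t\in W$, is at most $C(\sigma+T^{-1/2})$.
\end{theorem}

The theorem includes the case $g_0=g^\star$, in which the intervals of round
zero have exactly 95\% coverage. The loss is caused by the iteration.

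\section{Matched simulation-based empirical Bayes}

These failures come from treating the network's output as a distribution to
sample. We now treat it as a summary. For a real unit, we take the parameter of
a simulated unit that has the same summary. We analyze this idea first in the
population and then with finite data and simulations.

\subsection{The matched update}

Let $o_t(x)$ be any vector of summaries, such as the network's means and
variances. The \emph{matched update} is
\begin{equation}\label{eq:matched}
g_{t+1}=\int g_t\big(\cdot\g o_t(x)\big)\,f^\star(\dd x).
\end{equation}
Write $f^{o}$ for the law of $o(x)$ under $f$.

\begin{proposition}[Matched descent]\label{prop:match}
Let $g^\star$ be a population prior with $\kl{g^\star}{g_0}<\infty$.
\begin{enumerate}
\item[(a)] For any summaries,
$\kl{g^\star}{g_t}-\kl{g^\star}{g_{t+1}}\ge\kl{(f^\star)^{o_t}}{f_t^{o_t}}$.
\item[(b)] If the simulator depends on $z$ only through $u(z)$, then the
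conditional law of $z$ given $u(z)$ is the same under $g_t$ as under $g_0$.
\item[(c)] If the simulator has the form \eqref{eq:expfam} and $o_t$ includes
$m_{g_t}$, then \eqref{eq:matched} is the exact update. For normal means with
finite second moment, it follows that $\mse(g_t)\to\mse^\star$.
\end{enumerate}
\end{proposition}

Part (b) rules out the false certainty of Theorem~\ref{thm:collapse}. Part (c)
removes the floor of Corollary~\ref{cor:floor}, using the same network.

\subsection{Finite data and finite simulations}

Exact matches are not available, so we match within cells. A network can also
miss information that the prior needs, so we split its cells by a random
half-space. Let $\hat f$ be the empirical distribution of $n$ independent draws
from $f^\star$.

\paragraph{Algorithm (matched SBEB).}
Draw $z_1,\dots,z_B$ from $g_0$ and give them weights $w_b=1/B$. In round
$t=0,\dots,T-1$, let $\hat g_t=\sum_b w_b\delta_{z_b}$ and do the following.
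\begin{enumerate}
\item Train the network on simulations from $\hat g_t$. Draw a fresh half-space
$E_t=\{x:\xi^\top x\le\xi_0\}$ with independent standard Gaussian coefficients.
Bin the observation space by the network's output, and split each bin by $E_t$
to form cells.
\item Run the simulator $\lceil Bw_b\rceil$ more times at each $z_b$. Let
$k_b(c)$ be the fraction of these runs in cell $c$, and put
$\tilde f(c)=\sum_b w_bk_b(c)$.
\item Update the weights and renormalize them:
\[
w_b\leftarrow\frac{w_b}2+\frac12\sum_{c:\,\tilde f(c)>0}
\hat f(c)\,\frac{w_bk_b(c)}{\tilde f(c)} .
\]
\end{enumerate}
Return $\bar g=\frac1T\sum_t\hat g_t$ and the Gaussian network trained under it.

\medskip
Step 2 uses at most $2B$ simulations. We measure fit by
$\rho(f,f')^2=\E\,(f(E)-f'(E))^2$, where $E$ is a random half-space as in step 1.
By the Cram\'er--Wold theorem, $\rho$ is a metric.

\begin{theorem}\label{thm:match}
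Let $g^\star$ be a population prior with
$\Gamma=\int(\dd g^\star/\dd g_0)^2\,\dd g_0<\infty$. Suppose that each round
has at most $J$ cells, all from a fixed, pointwise measurable class of VC
dimension $v\ge1$. Then, however the networks are trained,
\[
\E\,\rho(f_{\bar g},f^\star)^2\ \le\ \frac{3\,\kl{g^\star}{g_0}}T
+CJ\sqrt v\,\Big(\frac1{\sqrt n}+\sqrt{\frac\Gamma B}\Big)
\]
for an absolute constant $C$. Suppose also that $g_0$ has compact support and
that $g^\star$ is the only population prior on that support. Then, as
$n,B,T\to\infty$ with $J$ and $v$ fixed, $\bar g\to g^\star$ weakly in
probability. Moreover $m_{\bar g}(x)\to m_{g^\star}(x)$ and
$V_{\bar g}(x)\to V_{g^\star}(x)$ in probability wherever $f^\star(x)>0$.
\end{theorem}

Under these conditions, an ideally trained final network converges to the
true-prior oracle. The half-spaces supply the guarantee. The network is there to
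make each round informative, as in Proposition~\ref{prop:match}(c).

\section{Related work}

\paragraph{Posterior averaging.}
\citet{Shen:2026} introduce SBEB and analyze the exact update.
\citet{Hoang:2026} propose a closely related method with normalizing flows and
prove monotonicity for exact steps. \citet{Hosseintabar:2025} and
\citet{Modi:2025} study related iterations with diffusion models and stochastic
interpolants. Their upper bounds contain the network error as an additive term.
Such bounds do not decide whether an error that persists prevents recovery,
which is the question here.

\paragraph{Restricted inference families.}
SBEB is the wake-sleep algorithm \citep{Hinton:1995} with a fixed decoder and a
free prior. \citet{Ikeda:1998} observe that wake-sleep behaves like EM when the
recognition family contains the posterior. Theorem~\ref{thm:rigid} shows that,
in our setting, this is also necessary for recovery. For the reverse KL
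divergence, \citet{Turner:2011} show that variational EM underestimates
uncertainty and biases parameter estimates. Theorem~\ref{thm:collapse} concerns
forward KL training, which gets every marginal variance right within a round.
The link between Gaussian posteriors and log-quadratic marginals is the Dutch
identity of \citet{Holland:1990}, and \citet{Shekhovtsov:2022} characterize the
autoencoders whose exponential-family encoder is exact. The new step in
Corollary~\ref{cor:dutch} is that self-reproduction forces exactness.

\paragraph{Calibration and entropy.}
Self-reproduction is the check that the averaged posterior equals the prior
\citep{Talts:2018}. In general, wrong posteriors can pass this check;
\citet{Modrak:2022} recommend also testing the likelihood. Our proof of
Theorem~\ref{thm:rigid} adapts the argument that identifies an entropy minimizer
with given marginals \citep{Csiszar:1975}, with a truncation from
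\citet{Nutz:2021}. It works with the symmetric divergence over simulations of
\citet{Domke:2021}. The proof of Theorem~\ref{thm:finite} follows the idea of
determining modes \citep{Foias:1967}.

\paragraph{Matching and unfolding.}
The ingredients of the repair are classical. They are predictive mean matching
\citep{Little:1988}, posterior means as summaries \citep{Fearnhead:2012}, and
iterative reweighting of simulations \citep{DAgostini:1995,Andreassen:2020}.
Proposition~\ref{prop:match}(a) is inequality \eqref{eq:descent} for the
simulator followed by the summary.

\section{Discussion}

With a fixed prior, a Gaussian network suffices for posterior means and
variances. Inside SBEB, the same network also limits which priors can be
recovered, and a diagonal one can erase uncertainty that the data never
resolved. Matching separates the two roles of the network.

Our negative results concern ideally trained networks. They do not say that a
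few rounds of SBEB cannot help, and we have not measured how much of the gap in
the predator-prey study they explain. We do not prove that Gaussian SBEB
converges: Theorem~\ref{thm:sqrt}(a) is about fixed points, and
Theorem~\ref{thm:collapse} is about averages over rounds.
Theorem~\ref{thm:rigid} covers a flow or a mixture network only if it is
mean-correct and conservative. Finally, the bound in Theorem~\ref{thm:match}
uses a weak metric, and $\Gamma$ can be large when $d$ is large.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:limit}}

Convergence in quadratic Wasserstein distance implies convergence of the
integrals of continuous functions with at most quadratic growth. Since
$k(x\g\cdot)$ is bounded and continuous, $m_{g_t}(x)\to m_g(x)$ and
$V_{g_t}(x)\to V_g(x)$ wherever $f_g(x)>0$. This covers $f^\star$-almost every
$x$. By bounded convergence, $g_{t+1}=\Phi(g_t)\to\Phi(g)$ weakly. Hence
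$g=\Phi(g)$, and $f^\star=f_g$ by assumption. \qed

\subsection*{Proof of Theorem~\ref{thm:rigid}}

Exact posteriors average to the prior, which gives one direction. For the other,
let $P$ be the law of $(z,x)$ and $\tilde P$ the law of $(\tilde z,x)$. By
hypothesis they have the same two marginals. Since $g$ is an average of the
$q(\cdot\s x)$, it has a positive density $g(z)$ with respect to the network's
reference measure. So $P$ and $\tilde P$ are equivalent, and
\[
\ell:=\log\frac{\dd\tilde P}{\dd P}=\log\frac{q(z\s x)}{g(z\g x)}
=\ell_0(z,x)+u(z)+v(x),
\]
where
\[
\ell_0=\log q(z\s x)-b(x)-z^\top s(x),\qquad
u=\psi-\log g,\qquad v=b+\log f_g-\log h .
\]

The term $z^\top s(x)$ is integrable under both laws by Cauchy--Schwarz. Its two
expectations agree because $q$ is mean-correct. Since $q$ is conservative,
$\ell_0$ is integrable under both laws and
$\E_{\tilde P}\ell_0\le\E_P\ell_0$.

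Next we show that $w=u+v$ has the same expectation under both laws, although $u$
and $v$ need not be integrable. As for any log likelihood ratio,
$\E_{\tilde P}\ell^-$ and $\E_P\ell^+$ are finite. Hence so are
$\E_{\tilde P}w^-$ and $\E_Pw^+$. Let $u_N$ and $v_N$ be $u$ and $v$ clipped to
$[-N,N]$. Clipping is odd, increasing, and 1-Lipschitz, so $w_N=u_N+v_N$ lies
between $0$ and $w$. It also converges to $w$. By Fatou's lemma and this bound,
$\E w_N^\pm\to\E w^\pm$ under both laws. The marginals agree, so
$\E_Pw_N=\E_{\tilde P}w_N$. Therefore $\E_Pw=\E_{\tilde P}w$, and the common
value is finite.

Combining the two parts,
\[
0\le\kl{\tilde P}{P}=\E_{\tilde P}\ell\le\E_P\ell=-\kl{P}{\tilde P}\le0 .
\]
So $\tilde P=P$. \qed

\subsection*{Proof of Corollary~\ref{cor:dutch}}

Under \eqref{eq:expfam}, every posterior is equivalent to $g$. So all posteriors
have the same affine hull and the same constant coordinates. The Gaussians
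$q_g(\cdot\s x)$ therefore have positive Lebesgue densities on one affine space,
of some dimension $d'$. Let $b(x)$ be the log density at the mean. Then
$\log q_g(z\s x)-b(x)$ is minus half the squared Mahalanobis distance of $z$ from
$m_g(x)$ in the network's covariance. Its conditional expectation is $-d'/2$
under both the posterior and the network. Thus $q_g$ is conservative, and it is
mean-correct by definition.

Suppose that $g$ is self-reproducing. By Theorem~\ref{thm:rigid}, some posterior
$g(\cdot\g x)$ is a Gaussian $\cN(m,V)$ of the network's form. Bayes' rule gives
\[
g(\dd z)\propto e^{\psi(z)-z^\top s(x)}\,\cN(m,V)(\dd z),
\]
which is \eqref{eq:dutch} with $\mu=m-Vs(x)$. Conversely, under
\eqref{eq:dutch} the posterior is $\cN(\mu+Vs(x),V)$ for every $x$. The network
is then exact, so $g$ is self-reproducing. The formula for $f_g$ is the Gaussian
moment generating function. \qed

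\subsection*{Proof of Theorem~\ref{thm:finite}}

We bound a strong norm of $g-g'$ by an integral operator applied to $g-g'$, and
then approximate that operator by one of finite rank.

Let $\mathcal M$ be the set of all priors with $\E\|z\|^2\le L$ and covariance
at least $I/L$. It is convex. Put $\tau(z)=(1,z,zz^\top)$ and, for
$\gamma\in\mathcal M$,
\[
a_\gamma(x)=(a_0,a_1,a_2)=\frac1{h(x)}\int\tau(z)\,k(x\g z)\,\gamma(\dd z).
\]
The network has mean $m=a_1/a_0$. Its covariance $V$ is $a_2/a_0-mm^\top$ or the
diagonal of this matrix. Write $\kappa=\kappa(x)$. By \eqref{eq:envelope},
$1\le a_0\le\kappa$, and the posterior lies between $\gamma/\kappa$ and
$\kappa\gamma$. Hence
\[
\|m\|^2\le\kappa L,\qquad \|a_2/a_0\|\le\kappa L,\qquad
I/(\kappa L)\preceq V\preceq\kappa L\,I .
\]
Define $\Psi(z\s a)=a_0\,\cN(z\s m,V)$. Each derivative of $\Psi$ in $a$ is the
Gaussian density times a fixed polynomial in $z$, $m$, $V^{-1}$, and $a_2/a_0$.
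The density is at most $(\kappa L)^{d/2}\exp\{-\|z-m\|^2/(2\kappa L)\}$. So there
are $C_1$ and $p$, depending only on $d$ and $L$, such that
\[
\sup_z\,(1+\|z\|)^{d+3}\,\big\|\nabla_a\Psi(z\s a_\gamma(x))\big\|
\le C_1\kappa(x)^p\qquad\text{for all }\gamma\in\mathcal M .
\]

Every $g\in\mathcal G_L$ has density $g(z)=\int\Psi(z\s a_g(x))h(x)\,\dd x$. For
$g,g'\in\mathcal G_L$, let $\Delta=g-g'$ and
$\|\Delta\|_*=\sup_z(1+\|z\|)^{d+3}|\Delta(z)|$. The map $\gamma\mapsto a_\gamma$
is linear, and the segment from $g$ to $g'$ lies in $\mathcal M$. The mean value
inequality gives
\begin{equation}\label{eq:compact}
\|\Delta\|_*\le\int\Big\|\int\Theta(x,z)\Delta(z)\,\dd z\Big\|\,\dd x,
\qquad \Theta(x,z)=C_1\kappa(x)^pk(x\g z)\tau(z).
\end{equation}
The right side is finite by \eqref{eq:envelope} and the second-moment bound.

By \eqref{eq:envelope} again, $\Theta$ is integrable with respect to
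$\dd x\otimes(1+\|z\|)^{-d-3}\dd z$. So it lies within $1/2$, in that $L^1$ norm,
of a finite sum $\sum_{i\le N}\alpha_i(x)1\{z\in B_i\}$, with integrable
vector-valued $\alpha_i$ and boxes $B_i$. Substituting in \eqref{eq:compact},
\[
\|\Delta\|_*\le\tfrac12\|\Delta\|_*+\sum_{i\le N}\|\alpha_i\|_{L^1}\,
|g(B_i)-g'(B_i)| .
\]
We absorb the first term on the right. Total variation is at most a constant
times $\|\Delta\|_*$, which gives the stated bound. It is also at least
$\max_i|g(B_i)-g'(B_i)|$, which gives the bi-Lipschitz claim. \qed

\subsection*{Proof of Corollary~\ref{cor:floor}}

For normal means, the posterior moments exist for every prior. Put
\[
\mathcal R(g)=\mse(g)-\mse^\star=\frac1d\int\|m_g-m_{g^\star}\|^2f^\star\,\dd x.
\]
If the claim fails, there are priors $\gamma_n$ with $\mathcal R(\gamma_n)\to0$
and $\mathcal R(\Phi(\gamma_n))\to0$. We show that $g^\star$ is then
self-reproducing. Passing to a subsequence, $m_{\gamma_n}\to m_{g^\star}$ almost
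everywhere.

Let $K_g(x)=\log\int e^{x^\top z}g(\dd z\g 0)$. This function is convex, with
$K_g(0)=0$, $\nabla K_g=m_g$, and $\nabla^2K_g=V_g$. In particular, $m_g$
determines $g(\cdot\g0)$ and hence $g$.

Given a compact set, choose finitely many points of convergence $y_i$ whose
convex hull contains its unit neighborhood. For $x$ in the set, monotonicity of
the gradient gives
\[
\|m_{\gamma_n}(x)\|\le\max_i m_{\gamma_n}(x)^\top(y_i-x)
\le\max_i m_{\gamma_n}(y_i)^\top(y_i-x).
\]
So the gradients of $K_{\gamma_n}$ are locally bounded, uniformly in $n$, and
converge almost everywhere. It follows that $K_{\gamma_n}\to K_{g^\star}$ locally
uniformly. When moment generating functions converge on $\R^d$, so do their
derivatives. Thus $m_{\gamma_n}\to m_{g^\star}$ and $V_{\gamma_n}\to V_{g^\star}$
pointwise, and $\Phi(\gamma_n)\to\Phi(g^\star)$ weakly.

The functions $k(x\g z)$ and $z\,k(x\g z)$ are bounded and continuous in $z$, so
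$m_{\Phi(\gamma_n)}\to m_{\Phi(g^\star)}$ pointwise. By Fatou's lemma,
$\mathcal R(\Phi(g^\star))=0$. Hence $\Phi(g^\star)=g^\star$. Now
Corollary~\ref{cor:dutch}, with $\psi(z)=\|z\|^2/2$, says that $g^\star$ is
Gaussian, and a product for the diagonal network. This is a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:sqrt}}

\paragraph{Part (a).}
Let $g^\star$ have covariance $\Lambda$, with eigenvalues $\lambda_i$. Let $g$
have covariance $\Sigma\succ0$, and put $H=\Sigma(I+\Sigma)^{-1}$ and
$D=\diag H$. The matrix $H$ is both the slope of the posterior mean and the
posterior covariance. Since $H$ is nonsingular, a fixed point has the same mean
as $g^\star$. Its covariance satisfies
\begin{equation}\label{eq:fixed}
\Sigma=H(I+\Lambda)H+D .
\end{equation}
Its error is $d\,\mse(g)=\tr H^2+\tr\{(I-H)^2\Lambda\}$, a variance term plus a
bias term. Put $R=d\,\mse^\star=\sum_i\lambda_i/(1+\lambda_i)$. Then $R\le d$ and
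$\sum_i\min(\lambda_i,1)\le2R$.

We begin with the variance. Let $F(h)=h+h^3/(1-h)$ on $[0,1)$. Since
$\Sigma-H^2=F(H)$, equation \eqref{eq:fixed} reads $F(H)=D+H\Lambda H$. The
inverse $\phi=F^{-1}$ is concave and increasing, with $0\le\phi(y)\le\min(y,1)$.
The inequality of \citet{Rotfeld:1969} states that
$\tr\phi(X+Y)\le\tr\phi(X)+\tr\phi(Y)$ for positive semidefinite $X,Y$ and
nonnegative concave $\phi$. The ordered eigenvalues of $H\Lambda H$ are at most
those of $\Lambda$. So $\tr H\le\tr\phi(D)+2R$.

Let $h_i$ and $p_i$ be the ordered eigenvalues of $H$ and $\phi(D)$. Since
$F(H)\succeq D$, we have $h_i\ge p_i$. Since $\tr H=\tr D=\sum_iF(p_i)$, we have
\[
\sum_ip_i^3\le\sum_i(h_i-p_i)\le2R .
\]
By H\"older's inequality,
\begin{equation}\label{eq:variance}
\tr H^2\le\sum_ip_i^2+2\sum_i(h_i-p_i)\le d^{1/3}(2R)^{2/3}+4R\le6\sqrt{dR}.
\end{equation}
In particular $R>0$, because $H\ne0$.

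We turn to the bias. The identity $\Sigma=H(I+\Sigma)H+H$ and \eqref{eq:fixed}
give $H(\Lambda-\Sigma)H=H-D$. For nonincreasing $\chi$, Chebyshev's association
inequality, applied to the spectral measure of $H$ at each coordinate vector,
gives $(\chi(H)H)_{jj}\le\chi(H)_{jj}H_{jj}$. Summing over $j$,
$\tr\{\chi(H)(H-D)\}\le0$.

Fix $\eta\in(0,1]$ and write $1-h=\alpha(h)+\beta(h)$, with
$\alpha(h)=(1-h/\eta)_+$. Taking $\chi(h)=\alpha(h)^2/h^2$ and using
$\alpha(h)\le1-h$, we get
\begin{equation}\label{eq:low}
\tr\{\alpha(H)^2\Lambda\}\le\tr\{\alpha(H)^2\Sigma\}
\le\sum_i\alpha(h_i)h_i\le d\eta/4 .
\end{equation}
Next, \eqref{eq:fixed} gives $\Lambda\preceq H^{-1}(I-H)^{-1}$. Also
$0\le\beta(h)\le\min(1-h,h/\eta)$. So $\beta(H)\Lambda\beta(H)\preceq I/\eta$,
and its ordered eigenvalues are at most those of $\Lambda$. Its trace is
therefore at most $2R/\eta$. With $\eta=\sqrt{R/d}$,
\[
\tr\{(I-H)^2\Lambda\}\le2\tr\{\alpha(H)^2\Lambda\}+2\tr\{\beta(H)^2\Lambda\}
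\le\frac{d\eta}2+\frac{4R}\eta\le5\sqrt{dR}.
\]
Together with \eqref{eq:variance}, this gives $\mse(g)\le11\sqrt{\mse^\star}$.
With $\eta=1$, the first two inequalities in \eqref{eq:low} bound the bias by
$\tr(H-H^2)$. So also $d\,\mse(g)\le\tr H\le d$.

\paragraph{Part (b).}
Let $\Pi=\mathbf 1\mathbf 1^\top/d$, $\lambda=\sqrt d/8$, and
$g^\star=\cN(0,\lambda\Pi)$. Then $d\,\mse^\star=\lambda/(1+\lambda)<1$. The
product of the marginals is $\cN(0,(\lambda/d)I)$.

The map $\Phi$ preserves the centered Gaussians with covariance $a\Pi+b(I-\Pi)$.
In terms of $\alpha=a/(1+a)$ and $\beta=b/(1+b)$, it is
\[
a'=(1+\lambda)\alpha^2+\delta,\qquad b'=\beta^2+\delta,\qquad
\delta=\alpha/d+(1-1/d)\beta .
\]
This map preserves the coordinatewise order, and
\[
a'-a=\lambda\alpha^2-\frac{\alpha^3}{1-\alpha}-\Big(1-\frac1d\Big)(\alpha-\beta),
\qquad
b'-b=\frac{\alpha-\beta}d-\frac{\beta^3}{1-\beta}.
\]
Both differences are nonpositive at the point $(\alpha,\beta)=(2,1)/\sqrt d$.
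The initial prior lies below this point, so every iterate does. Hence
$\alpha\le1/2$ in every round, and
$d\,\mse(g_t)\ge(1-\alpha)^2\lambda\ge\sqrt d/32$.

For the last claim, take $\beta>0$ small and $\alpha=\beta+d\beta^3/(1-\beta)$.
There $b'=b$ and $a'-a=\lambda\beta^2+O(\beta^3)>0$. The iterates from the upper
point decrease and stay above this lower point. Their limit is a nonsingular
fixed point with $\alpha\le1/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:sum}}

Shifting the coordinates, we may assume that $g_0$ is exchangeable in
$z_1,\dots,z_p$. The simulator is symmetric in them, so every posterior and every
iterate is exchangeable too.

To sample from $g_{t+1}$, draw $x'$ from the data and then $z$ from the network
at $x'$. Given $x'$, the coordinates $z_1,\dots,z_p$ are i.i.d.\ Gaussian with
variance $D_t(x')$, and they are independent of the other coordinates. So, given
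$x'$, the residual $z_1-u/p$ has mean zero and variance $(1-1/p)D_t(x')$. It is
conditionally independent of $(u,z_{p+1},\dots,z_d)$ and hence of $(u,x)$, where
$x$ is simulated from $z$. Therefore
\[
D_{t+1}(x)=\Var(z_1\g x)
=\frac{U_{t+1}(x)}{p^2}+\Big(1-\frac1p\Big)\E[D_t(x')\g x].
\]
The conditional law of $x'$ is absolutely continuous with respect to the data
distribution, so the last expectation is at most $\|D_t\|_\infty$. The claim
follows by iterating, since $p^{-2}\sum_{i\ge0}(1-1/p)^i=1/p$. \qed

\subsection*{Proof of Theorem~\ref{thm:collapse}}

We show that the total variance of the prior decreases by a multiple of the
reported variance, up to a term of order $\sigma^2$. That term involves a
regression matrix, which we then bound uniformly in time. Below, $c$ and $C$ are
positive constants that depend only on $(A,\Sigma^\star,\Sigma_0)$, and $\sigma$
is sufficiently small.

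\paragraph{The recursion.}
Let $a_1,\dots,a_d$ be the columns of $A$, let $S=A\Sigma^\star A^\top$, and let
$\Sigma_t$ be the covariance of $g_t$. Define
\begin{gather*}
U_t=A\Sigma_tA^\top,\qquad Z_t=\Sigma_tA^\top U_t^{-1},\qquad
H_t=U_t(U_t+\sigma^2I)^{-1},\\
R_t=H_t(S+\sigma^2I)H_t,\qquad G_t=AD_tA^\top .
\end{gather*}
Note that $AZ_t=I$. The posterior mean has slope $Z_tH_t$. The posterior
covariance is $V_t=\Sigma_t-Z_t(U_t-\sigma^2H_t)Z_t^\top$, and $D_t=\diag V_t$.
Thus $\Sigma_{t+1}=Z_tR_tZ_t^\top+D_t$, which gives
\begin{equation}\label{eq:Z}
U_{t+1}=R_t+G_t,\qquad Z_{t+1}(R_t+G_t)=Z_tR_t+D_tA^\top .
\end{equation}

Let $c_0=\min\{\lambda_{\min}(U_0),\lambda_{\min}(S)/4\}$ and take
$\sigma^2\le c_0$. If $U_t\succeq c_0I$, then $H_t\succeq I/2$, so
$U_{t+1}\succeq R_t\succeq c_0I$. By induction these bounds hold for all $t$, and
$\|I-H_t\|\le\sigma^2/c_0$. Also $D_t\succeq V_t/d$ and
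$AV_tA^\top=\sigma^2H_t$. Hence
\begin{equation}\label{eq:basic}
\|R_t-S\|\le C\sigma^2,\qquad G_t\succeq c\,\sigma^2I .
\end{equation}

\paragraph{Decrease of the total variance.}
Let $\tau_t=\tr\Sigma_t$. Since $\tr D_t=\tr V_t$,
\[
\tau_{t+1}-\tau_t=\tr\{Z_t(R_t-U_t+\sigma^2H_t)Z_t^\top\}.
\]
By \eqref{eq:Z} and \eqref{eq:basic},
$R_{t+1}-U_{t+1}+\sigma^2H_{t+1}\preceq C\sigma^2I-G_t$. Because $AZ_{t+1}=I$
and no column of $A$ vanishes,
$\tr(Z_{t+1}G_tZ_{t+1}^\top)\ge\tr G_t/\|A\|^2\ge c\tr D_t$. So
\begin{equation}\label{eq:trace}
\tau_{t+2}\le\tau_{t+1}-c\tr D_t+C\sigma^2\|Z_{t+1}\|^2 .
\end{equation}

\paragraph{An invariant set for the regression matrix.}
Give $\R^r$ the inner product $y^\top Sy'$, and fix a row index $j$. Let $P_i$ be
the orthogonal projection onto the hyperplane $\{y:a_i^\top y=1\{i=j\}\}$. We use
the theorem of \citet{Aharoni:1984}: every sequence obtained from a point by
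successive orthogonal projections onto members of a finite family of hyperplanes
is bounded.

The bound can be taken uniform over sequences. Otherwise some finite words in
the $P_i$ move the starting point arbitrarily far. Projections are nonexpansive,
so the same words move any other point arbitrarily far, and concatenating them
gives an unbounded sequence.

Let $\mathcal K_j$ be the closed convex hull of the $j$th row of $Z_0$ and all
its images under finite words. This set is compact and does not depend on
$\sigma$. Each $P_i$ is affine, so it maps $\mathcal K_j$ into itself.

Write $D_{t,i}$ for the diagonal entries of $D_t$, and define
\[
J_t(y)=(S+G_t)^{-1}(Sy+D_{t,j}a_j).
\]
With $\theta_i=D_{t,i}\,a_i^\top S^{-1}a_i$, the point $y'=J_t(y)$ solves
\[
y'=\frac{y+\sum_i\theta_iP_iy'}{1+\sum_i\theta_i}.
\]
For $y\in\mathcal K_j$, the right side is a strict contraction in $y'$ that maps
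$\mathcal K_j$ into itself. So $J_t(\mathcal K_j)\subset\mathcal K_j$. By
\eqref{eq:basic}, $J_t$ has Lipschitz constant at most $1-c\sigma^2$.

Let $y_t$ be the $j$th row of $Z_t$, written as a column. By \eqref{eq:Z},
\[
y_{t+1}=J_t\big(y_t+S^{-1}(S-R_t)(y_{t+1}-y_t)\big),\qquad
y_{t+1}-y_t=U_{t+1}^{-1}(D_{t,j}a_j-G_ty_t).
\]
Let $\delta_t$ be the largest distance, over $j$, from the $j$th row of $Z_t$ to
$\mathcal K_j$. Then $\delta_0=0$, and the last display and \eqref{eq:basic} give
\begin{equation}\label{eq:dist}
\delta_{t+1}\le(1-c\sigma^2)\delta_t+C\sigma^2(1+\delta_t)\tr D_t .
\end{equation}

\paragraph{Closing the induction.}
Suppose that $\delta_t\le1$ for all $t\le t_0$. For these $t$ we have
$\|Z_t\|\le C$, so $\tr D_t\le\tau_{t+1}\le C+\tr D_t$. Then \eqref{eq:trace},
in which we may take $c\le1$, gives $\tau_{t+2}\le(1-c)\tau_{t+1}+C$ for
$t<t_0$. Since $\tau_1\le C$, it follows that $\tr D_t\le\tau_{t+1}\le C$ for
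$t\le t_0$. Summing \eqref{eq:trace} now gives, for every window
$W\subset[0,t_0]$,
\begin{equation}\label{eq:window}
\sum_{t\in W}\tr D_t\le C(1+\sigma^2|W|).
\end{equation}
Split $[0,t_0]$ into blocks of length $\lceil\sigma^{-2}\rceil$, counted back
from $t_0$. By \eqref{eq:dist} and \eqref{eq:window},
\[
\delta_{t_0+1}\le C\sigma^2\sum_{t\le t_0}(1-c\sigma^2)^{t_0-t}\tr D_t
\le C\sigma^2\sum_{i\ge0}e^{-ci}.
\]
No constant depends on $t_0$, so the right side is at most one for small
$\sigma$. By induction, \eqref{eq:window} holds for every window. This is the
first claim.

For the second, note that under the population $z_j$ is Gaussian given $x$, with
variance at least $\Var(z_j\g Az)>0$. The reported interval has length
$3.92\sqrt{D_{t,j}}$, so its coverage is at most $C\sqrt{D_{t,j}}$. We average
over $W$ and apply Jensen's inequality. \qed

\subsection*{Proof of Proposition~\ref{prop:match}}

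Suppose that $\kl{g^\star}{g_t}<\infty$. Then $(f^\star)^{o_t}$ has a density
$r_t$ with respect to $f_t^{o_t}$, and Bayes' rule gives
\[
\frac{\dd g_{t+1}}{\dd g_t}(z)=\int r_t(o_t(x))\,k(x\g z)\,\dd x .
\]
Taking logarithms, applying Jensen's inequality, and integrating against
$g^\star$ proves (a). It also shows that the divergence stays finite. If $k$
depends on $z$ only through $u(z)$, then so does this density ratio, which proves
(b).

Under \eqref{eq:expfam}, the symmetrized KL divergence between $g_t(\cdot\g x)$
and $g_t(\cdot\g x')$ equals
\[
(s(x)-s(x'))^\top(m_{g_t}(x)-m_{g_t}(x')).
\]
So two observations with the same posterior mean have the same posterior.
Conditioning on $o_t(x)$ is then the same as conditioning on $x$, and the update
is exact.

By (a), $\kl{f^\star}{f_t}$ is now summable, so it tends to zero. For normal
means, characteristic functions show that $g_t\to g^\star$ weakly, and so
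$m_{g_t}\to m_{g^\star}$ pointwise. Jensen's inequality gives
\[
\tfrac12\|m_{g_t}(x)-x\|^2\le\log\int e^{\|z-x\|^2/2}g_t(\dd z\g x)
=\log\frac{(2\pi)^{-d/2}}{f^\star(x)}+\log\frac{f^\star(x)}{f_t(x)} .
\]
The first term is integrable under $f^\star$, because $f^\star$ has finite second
moment. The second tends to zero in $L^1(f^\star)$, because the KL divergence
does. Hence $\|m_{g_t}-m_{g^\star}\|^2$ is uniformly integrable, and
$\mse(g_t)\to\mse^\star$. \qed

\subsection*{Proof of Theorem~\ref{thm:match}}

We repeat the descent argument on the particles, with importance weights in the
role of the population prior. Let $\pi_b=B^{-1}(\dd g^\star/\dd g_0)(z_b)$, and
let $L_t=\sum_b\pi_b\log(\pi_b/w_b)$ for the weights at the start of round $t$.
Then $\E L_0=\kl{g^\star}{g_0}$. Also $L_T\ge\sum_b\pi_b-1$, so $\E L_T\ge0$.

Fix a round. For each cell, put
$\Delta(c)=(\hat f(c)-\tilde f(c))/(\hat f(c)+\tilde f(c))$, with $0/0=0$. Then
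$|\Delta|\le1$. The updated weights sum to at most one, so renormalizing can only
increase them. By Jensen's inequality and $\log y\ge1-1/y$, the new weights
$w_b'$ satisfy
\[
\log\frac{w_b'}{w_b}\ \ge\sum_{c:\,k_b(c)>0}k_b(c)
\log\frac{\tilde f(c)+\hat f(c)}{2\tilde f(c)}\ \ge\ \sum_ck_b(c)\Delta(c).
\]
Let $\pi(c)=\sum_b\pi_bk_b(c)$. Summing against $\pi_b$ gives
\begin{equation}\label{eq:step}
L_t-L_{t+1}\ge\sum_c\hat f(c)\Delta(c)-\sum_c|\pi(c)-\hat f(c)| .
\end{equation}
Both $\hat f$ and $\tilde f$ sum to one, and $E_t$ is a union of cells. So, by
Cauchy--Schwarz,
\[
\sum_c\hat f(c)\Delta(c)
=\frac12\sum_c\frac{(\hat f(c)-\tilde f(c))^2}{\hat f(c)+\tilde f(c)}
\ge\big(\hat f(E_t)-\tilde f(E_t)\big)^2 .
\]

To bound the last sum in \eqref{eq:step} we use a maximal inequality
\citep[Theorems 2.6.4 and 2.14.1]{vdVW:1996}. For i.i.d.\ pairs $(\omega_i,x_i)$
and a class of sets with VC dimension $v$,
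\[
\E\sup_c\Big|\frac1N\sum_{i\le N}\omega_i1\{x_i\in c\}-\E[\omega1\{x\in c\}]\Big|
\le C\sqrt{v\,\E\omega^2/N}.
\]
With $\omega=1$, it gives $\E\sup_c|\hat f(c)-f^\star(c)|\le C\sqrt{v/n}$. Next
take $\omega_b=B\pi_b$ and an auxiliary draw $x_b\sim k(\cdot\g z_b)$.
Conditioning on the particles and applying Jensen's inequality,
\[
\E\sup_c\Big|\sum_b\pi_bk(c\g z_b)-f^\star(c)\Big|\le C\sqrt{v\Gamma/B}.
\]
The cells are fixed before the simulations of step 2. So, given the past,
$\pi(c)$ has mean $\sum_b\pi_bk(c\g z_b)$ and variance at most $\sum_b\pi_b^2$,
whose expectation is $\Gamma/B$. Hence the last sum in \eqref{eq:step} has
expectation at most $\varepsilon=CJ\sqrt v\,(n^{-1/2}+\sqrt{\Gamma/B})$. Summing
over rounds,
\[
\frac1T\sum_t\E\big(\hat f(E_t)-\tilde f(E_t)\big)^2
\le\frac{\kl{g^\star}{g_0}}T+\varepsilon .
\]

Given the past and $E_t$, the quantity $\tilde f(E_t)$ has mean
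$f_{\hat g_t}(E_t)$ and variance at most
$\sum_bw_b^2/\lceil Bw_b\rceil\le1/B$. The half-space is independent of the data
and of $\hat g_t$. So $\E(\hat f(E_t)-f^\star(E_t))^2\le1/n$, and
\[
\E\,\rho(f_{\hat g_t},f^\star)^2
=\E\big(f_{\hat g_t}(E_t)-f^\star(E_t)\big)^2
\le3\,\E\big(\hat f(E_t)-\tilde f(E_t)\big)^2+\frac3B+\frac3n .
\]
We average over $t$ and use the convexity of $\rho^2$. Since $\Gamma\ge1$, the
last two terms are absorbed in the constant $C$. This proves the bound.

Finally, suppose that $g_0$ has compact support. The priors on that support form
a weakly compact set. If they converge weakly, their marginals converge
pointwise, and so in total variation by Scheff\'e's lemma. Thus
$g\mapsto\rho(f_g,f^\star)$ is continuous on this compact set, and it vanishes
only at $g^\star$. The bound therefore implies that $\bar g\to g^\star$ weakly in
probability. Wherever $f^\star(x)>0$, the maps $g\mapsto m_g(x)$ and
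$g\mapsto V_g(x)$ are continuous at $g^\star$ on the same set. This gives the
last claim. \qed

\end{document}
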